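# Scanning with higher criticism and Berk–Jones statistics: $p$-values and the effective number of tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** To find a signal shared by a few of $n$ aligned sequences of length $T$, one can compute a higher criticism or Berk–Jones statistic on every interval of length at most $L$ and compare the maximum with a threshold $b$. Such scans have been calibrated by Bonferroni bounds or by simulation. We derive approximations to their significance levels whose relative error tends to zero uniformly in $T$ and $L$. The effective number of tests is of order $T\min(L,L_*)$, where $L_*=b^4\log(2+n/b^2)$ for the Berk–Jones statistic and $L_*=\log(nb^2)$ for higher criticism. At small levels the Bonferroni bound is asymptotically exact if and only if $L=o(L_*)$. This settles a question left open by Li and Siegmund [*Ann. Statist.* **43** (2015) 1323–1350]. We also find the limiting distribution of the Berk–Jones scan over intervals of all lengths.

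## 1. Introduction

Jeng, Cai and Li (2013) study the detection of short intervals on which a small fraction of many aligned sequences change their mean. Their motivating example is copy number variation in DNA. Under the null hypothesis the observations $X_{i,t}$, $1\le i\le n$, $1\le t\le T$, are independent standard normal variables. For an interval of integers $I=(s,t]$ put
$$Z_i(I)=|I|^{-1/2}\sum_{j\in I}X_{i,j},\qquad p_i(I)=\bar\Phi(Z_i(I)),$$
where $\bar\Phi=1-\Phi$. The ordered values $p_{(k)}=p_{(k)}(I)$ can be combined by the higher criticism statistic of Donoho and Jin (2004),
$$\mathrm{HC}(I)=\max_{k_0\le k\le n/2}\frac{n^{1/2}(k/n-p_{(k)})}{[p_{(k)}(1-p_{(k)})]^{1/2}},$$
or by the one-sided statistic of Berk and Jones (1979),
$$\mathrm{BJ}(I)=\max_{1\le k\le n/2}\,[2nK(k/n,p_{(k)})]^{1/2}\,1\{p_{(k)}<k/n\}.$$
Here $K(x,q)=x\log(x/q)+(1-x)\log[(1-x)/(1-q)]$. Let $\mathcal I$ consist of the subintervals of $(0,T]$ of length at most $L$. The significance levels of the two scans are
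$$P_{\rm BJ}=\mathbb P\Big\{\max_{I\in\mathcal I}\mathrm{BJ}(I)\ge b\Big\},\qquad P_{\rm HC}=\mathbb P\Big\{\max_{I\in\mathcal I}\mathrm{HC}(I)\ge b\Big\}.$$

The case of one interval is well understood. Li and Siegmund (2015) give an accurate approximation, which they justify for $b^2$ proportional to $n$. Exact computation is also possible [Moscovich, Nadler and Spiegelman (2016)]. For the scan, Li and Siegmund multiply their approximation by the number of intervals. Although neighboring intervals overlap almost completely, this agrees well with their simulations at $L=20$. They caution that the agreement may be lost for larger $L$.

Chan and Walther (2015) and Pilliat, Carpentier and Verzelen (2023) prove optimal detection properties for related scans. They use union bounds over thinned families of intervals, which do not determine the significance level. Sharp approximations are available for a single sequence [Siegmund and Venkatraman (1995); Kabluchko (2011)] and for sums of smooth functions of the $Z_i(I)$ [Zhang et al. (2010); Siegmund, Yakir and Zhang (2011)]. To our knowledge, even the order of magnitude of $P_{\rm BJ}$ has not been known for general $L$.

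The goals of this paper are: (i) to evaluate $P_{\rm BJ}$ and $P_{\rm HC}$ up to a factor $1+o(1)$, for all $T$ and $L$; (ii) to decide exactly when the Bonferroni bound is accurate; (iii) to calibrate the scan when no bound is placed on the length.

As a function of the endpoints of $I$, the Berk–Jones statistic turns out to be much rougher than the $Z_i(I)$. For $b^2=o(n)$ its local exponent is $1/4$ instead of $1/2$. This exponent is familiar from the motion of a ranked particle among independent Brownian motions [Harris (1965); Swanson (2007)]. Here it governs the extreme values, and it is the reason that the Bonferroni bound is accurate over so wide a range.

Section 2 contains the approximations and a heuristic explanation. Section 3 treats the effective number of tests. Section 4 gives applications, and Section 5 is a discussion. Proofs are in the Appendix.

## 2. Approximations

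Throughout, $n\to\infty$, and $T$ and $L$ depend on $n$ in an arbitrary way subject to $1\le L\le T$. We write $\varphi$ for the standard normal density, $\xi$ for a standard normal variable, and $z(q)=\bar\Phi^{-1}(q)$. Integer vectors are ordered lexicographically. Let $S(s,t)=S'(s)+S''(t)$, where $S'$ and $S''$ are independent two-sided random walks with standard normal steps. Let $S_1,S_2,\dots$ be independent copies of $S$.

### 2.1. A heuristic argument

Suppose that $\mathrm{BJ}(I)$ reaches $b$ at a rank $k\gg b^2$, and let $z$ be the $k$th largest of the $Z_i(I)$. Conditionally, the density of the $Z_i(I)$ jumps at $z$ by a factor $e^\theta$, with $\theta\approx b/k^{1/2}$.

Now move an endpoint of $I$ by $d$. Each $Z_i$ is perturbed by an amount of order $\varepsilon=(d/|I|)^{1/2}$, and about $kz\varepsilon$ of them cross $z$ in each direction. Because of the jump, there is a net downward flow of order $\theta kz\varepsilon$. Each sequence lost lowers the log likelihood ratio $\mathrm{BJ}^2/2$ by $\theta$. The total loss is therefore of order $b^2z(d/|I|)^{1/2}$. Hence adjacent intervals act as separate tests until $|I|$ is as large as $b^4z^2$.

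### 2.2. The Berk–Jones statistic

For $a>0$, let $G(s,t,y)$ be a centered Gaussian field on $\mathbb Z^2\times\mathbb R$, with $G(0)=0$, stationary increments and variance
$$\sigma^2(s,t,y)=2\,\mathbb E\big|y+[a(|s|+|t|)]^{1/2}\xi\big|.\tag{1}$$
It can be constructed by integrating $2^{1/2}[1\{x+a^{1/2}S(s,t)\le y\}-1\{x\le0\}]$ against white noise in $(x,S)$. Put $W=G-\sigma^2/2$ and
$$M_{(s,t,r)}=\max_{r\le y\le r+1}e^{W(s,t,y)},\qquad \nu(a)=\mathbb E\Big(M_0-\sup_{w\in\mathbb Z^3,\ w>0}M_w\Big)^+.$$
This is a constant of the type introduced by Pickands (1969). We shall see that $\nu$ is continuous, that $\nu(a)<1$ and $\nu(a)\le Ca^2$, and that $\nu(a)\to1$ as $a\to\infty$.

**Theorem 2.1.** *If $b^2/\log\log n\to\infty$ and $b^2/n\to0$, then $P_{\rm BJ}\sim1-e^{-\lambda}$, where*
$$\lambda=\tfrac12\,b\varphi(b)\sum_{\ell=1}^L(T-\ell+1)\int_0^{\log(n/b^2)}\nu\Big(\frac{b^4v}{2\ell}\Big)\,dv.\tag{2}$$

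When $b^2$ is of order $n$, the local fluctuations are of Poisson type. Let $\{y_i\}$ be a Poisson process with intensity $\theta e^\theta/(e^\theta-1)$ on $(-\infty,0]$ and $\theta/(e^\theta-1)$ on $(0,\infty)$. Define
$$Q(s,t,j)=\sum_i\big[1\{y_i+a^{1/2}S_i(s,t)\le j\}-1\{y_i\le0\}\big],$$
$$\mu(\theta,a)=\mathbb P\{Q(s,t,j)<j\text{ for all }(s,t,j)>0\text{ in }\mathbb Z^3\}.$$
Let $c_k<k/n$ solve $2nK(k/n,c_k)=b^2$, and put
$$\theta_k=\log\frac{k(1-c_k)}{(n-k)c_k},\qquad g_k=\frac{k(1-e^{-\theta_k})\,\varphi(z(c_k))}{\theta_kc_k}.$$

**Theorem 2.2.** *If $b^2/n$ has a positive finite limit, then $P_{\rm BJ}\sim1-e^{-\lambda}$, where*
$$\lambda=\sum_{\ell=1}^L(T-\ell+1)\sum_{1\le k\le n/2}\binom nk c_k^k(1-c_k)^{n-k}\,\mu(\theta_k,g_k^2/\ell).\tag{3}$$

As $a\to\infty$, $\mu(\theta,a)\to1-\theta/(e^\theta-1)$. Thus the case $T=L=1$ of (3) is the approximation of Li and Siegmund.

### 2.3. Higher criticism

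Let $\varepsilon_1,\varepsilon_2,\dots$ be independent standard exponential variables, independent of the $S_i$, and put
$$\chi(a)=\mathbb P\Big\{\min_{i\le k_0}\big[\varepsilon_i+a^{1/2}S_i(s,t)-\tfrac a2(|s|+|t|)\big]<0\text{ for all }(s,t)>0\Big\}.$$

**Theorem 2.3.** *If $k_0$ is fixed and $b^{k_0}/\log n\to\infty$, then $P_{\rm HC}\sim1-e^{-\lambda}$, where*
$$\lambda=\frac{(k_0/b)^{2k_0}}{k_0!}\sum_{\ell=1}^L(T-\ell+1)\,\chi\Big(\frac{2\log(nb^2)}{\ell}\Big).\tag{4}$$

This is the simplest of the three results, because only the rank $k_0$ matters. Constants similar to $\chi$ occur in the study of simultaneous exceedances by a fixed number of Gaussian processes [Dębicki et al. (2014)].

## 3. The effective number of tests

Let $P$ be the level of a scan and $\alpha$ the level of the same threshold on one interval. Define the effective number of tests $m_{\rm eff}$ by $1-P=(1-\alpha)^{m_{\rm eff}}$. The actual number $|\mathcal I|$ is of order $TL$. Put
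$$L_*=b^4\log(2+n/b^2)\ \text{ for BJ},\qquad L_*=\log(nb^2)\ \text{ for HC}.$$

**Corollary 3.1.** *For BJ assume that $b^2/\log\log n\to\infty$ and $b^2=O(n)$. For HC assume the conditions of Theorem 2.3. If $P$ is bounded away from one, then*
$$m_{\rm eff}\asymp T\min(L,L_*),$$
*and $m_{\rm eff}/|\mathcal I|\to1$ if and only if $L/L_*\to0$. In particular, when $P\to0$, the Bonferroni bound $|\mathcal I|\alpha$ is asymptotically exact if and only if $L=o(L_*)$.*

For $L\gg L_*$ and $P\to0$, the Bonferroni bound is too large by a factor of order $L/L_*$.

## 4. Applications

### 4.1. Scanning over all lengths

Let $\Gamma=\int_0^\infty\nu(1/y)\,dy$. This is positive and finite by the stated properties of $\nu$.

**Corollary 4.1.** *Suppose that $L=T$, $\log T/\log\log n\to\infty$ and $\log T=o(n)$. Then*
$$\tfrac12\max_I\mathrm{BJ}(I)^2-\log T-\tfrac52\log\log T-2\log\log\frac n{\log T}-\log\frac{\Gamma}{2\pi^{1/2}}$$
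*has limiting distribution function $\exp(-e^{-x})$. The length of the maximizing interval is of exact order $(\log T)^2\log(n/\log T)$ in probability.*

For a single Gaussian sequence, the coefficient of $\log\log T$ is $1/2$ and the maximizing length is of order $\log T$ [Siegmund and Venkatraman (1995); Kabluchko (2011)]. False positives of the Berk–Jones scan are therefore much longer. A Bonferroni bound over all intervals would ask for $b^2\sim4\log T$, whereas the correct threshold has $b^2\sim2\log T$.

### 4.2. The copy number example

Li and Siegmund take $n=674$, $T=40{,}929$ and $L=20$. At level $0.05$, their simulated and Bonferroni thresholds for the modified Berk–Jones statistic are both $5.98$. For higher criticism with $k_0=4$ they are $20.0$ and $21.5$.

Our results predict this contrast. With $b=6$ and $\ell=20$, the argument of $\nu$ at the middle of the integral in (2) is about $47$. With $b=21.5$ and $\ell=20$, the argument of $\chi$ in (4) is of order one. The comparison is only qualitative, since our statements are asymptotic and their simulation used 900 repetitions.

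## 5. Discussion

Higher criticism crosses a high threshold because a few sequences are extreme, and these remain extreme when the interval is moved slightly. The Berk–Jones statistic crosses because of a small excess among many sequences, and a much smaller movement removes that excess. This accounts for the different values of $L_*$.

The functions $\nu$, $\mu$ and $\chi$ are not in closed form, but they do not involve $n$, $T$ or $L$ and need to be tabulated only once. We have not studied the numerical accuracy of the approximations. Convergence in (2) is presumably slow, and (3) is the natural candidate for moderate $n$. The modified Berk–Jones statistic is treated in the remark ending the Appendix. Modified higher criticism and dependent sequences are not covered.

## Appendix: Proofs

The plan is the double sum method of Pickands (1969). As in Li and Siegmund (2015), we decompose a union according to the last event that occurs. Local probabilities are computed by a likelihood ratio transformation in the spirit of Yakir (2013). The additional difficulty is that the rank and both endpoints vary together, over ranks whose behavior ranges from Poisson to Gaussian.

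We use three published results.

**(a)** If a class $\mathcal F$ has envelope $F$ and $L_2$ bracketing numbers $N_{[\,]}(\epsilon)$, then for i.i.d. $X_i$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\le n}[f(X_i)-\mathbb Ef]\Big|\le Cn^{1/2}\int_0^{\|F\|_2}[1+\log N_{[\,]}(\epsilon)]^{1/2}d\epsilon$$
[van der Vaart and Wellner (1996), Theorem 2.14.2].

**(b)** If the $f$ are centered, bounded by one and of variance at most $s^2$, then $V=\sup_f\sum_i f(X_i)$ satisfies $\log\mathbb Ee^{t(V-\mathbb EV)}\le(ns^2+2\mathbb EV)(e^t-1-t)$ for $t\ge0$ [Bousquet (2002)].

**(c)** Suppose that each of finitely many events $F_w$ is independent of the family indexed outside a set $B_w\ni w$. Put $\tilde\lambda=\sum_w\mathbb P(F_w)$. Then [Arratia, Goldstein and Gordon (1989), Theorem 1]
$$\Big|\frac{\mathbb P(\bigcup F_w)}{1-e^{-\tilde\lambda}}-1\Big|\le\frac1{\tilde\lambda}\sum_w\sum_{w'\in B_w}\big[\mathbb P(F_w)\mathbb P(F_{w'})+1\{w'\ne w\}\mathbb P(F_w\cap F_{w'})\big].$$

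### A.1. Local bounds

Put $h=b^2/2$ and $p=\varphi(b)/b=(4\pi h)^{-1/2}e^{-h}$. Write $\bar z=1+|z(q)|$. For $q\le2/3$ we have $\varphi(z(q))\asymp\bar zq$.

A *point* is a pair $u=(I,q)$, and $q$ is its *level*. Let $A_u$ be the event, for a single sequence, that its $p$-value on $I$ is at most $q$. Let $N(A)$ be the number of sequences for which $A$ occurs.

The neighborhood $U(u,\varepsilon)$ consists of the points $(J,q')$ such that $|\log(q'/q)|\le\varepsilon$ and each endpoint of $J$ is within $\varepsilon^2|I|/\bar z^2$ of the corresponding endpoint of $I$.

**Lemma A.1.** *If $q\le0.6$ and $\varepsilon\le0.1$, then $D=\bigcup_{v\in U(u,\varepsilon)}(A_v\triangle A_u)$ has probability at most $C\varepsilon q$.*

*Proof.* Put $z=z(q)$ and $\delta=\varepsilon/\bar z$. Write $Z(J)=\rho_JZ(I)+\zeta(J)$, where the process $\zeta$ is independent of $Z(I)$. In the neighborhood, $1-2\delta^2\le\rho_J\le1$ and $|z(q')-z|\le C\delta$.

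The variable $|J|^{1/2}\zeta(J)$ is the residual, after regression on $Z(I)$, of a sum of two random walks with at most $\delta^2|I|$ steps each. Hence $\zeta^*=\max_J|\zeta(J)|$ satisfies $\mathbb P(\zeta^*>\delta y)\le Ce^{-cy^2}$.

On $D$ we have $|Z(I)-z|\le C(\delta+\zeta^*)$. Since $\varphi(z+y)\le\varphi(z)e^{|zy|}$ and $|z|\delta\le1$,
$$\mathbb P(D)\le C\varphi(z)\,\mathbb E\big[(\delta+\zeta^*)e^{C|z|(\delta+\zeta^*)}\big]\le C\delta\varphi(z)\le C\varepsilon q.\qquad\square$$

In all statements about the Berk–Jones boundary we assume $h\to\infty$ and $h=O(n)$. The next lemma recovers the factor $h^{-1/2}$ that Markov's inequality loses.

**Lemma A.2.** *Let $A$ and $D$ be disjoint events for one sequence, with $\mathbb P(A)\le2/3$ and $\mathbb P(D)\to0$. Let $\theta>0$ be bounded, with $n\theta^2\mathbb P(A)\ge ch$. Let $\mathcal G$ be generated by the identities and the data of the sequences in $D$. If $Y-\theta N(A)$ is $\mathcal G$-measurable, then for large $n$,*
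$$\mathbb P(Y\ge h)\le Cp\,\mathbb Ee^Y+e^{-3h}.$$

*Proof.* We have
$$\mathbb P(Y\ge h\mid\mathcal G)=e^{-h}\,\mathbb E(e^Y\mid\mathcal G)\,\Psi,\qquad\Psi=\tilde{\mathbb E}\big[e^{-(Y-h)};Y\ge h\mid\mathcal G\big].\tag{5}$$
Under the tilted law $\tilde{\mathbb P}$, $N(A)$ is conditionally binomial with $n-N(D)$ trials, and its odds are multiplied by $e^\theta$. If $N(D)\le n/2$, its largest atom is at most $C[n\mathbb P(A)]^{-1/2}$. Summing a geometric series gives $\Psi\le Ch^{-1/2}$. Finally, $\mathbb P\{N(D)>n/2\}\le[4\mathbb P(D)]^{n/2}\le e^{-3h}$. $\square$

Let $x(q)>q$ solve $nK(x,q)=h$. Say that there is a *crossing* at $u=(I,q)$ if $N(A_u)\ge nx(q)$. Since $x$ is increasing, $\mathrm{BJ}(I)\ge b$ exactly when there is a crossing at some level $q\le c_{\lfloor n/2\rfloor}$. Put
$$f_+=\frac xq,\qquad f_-=\frac{1-x}{1-q},\qquad\theta=\log\frac{f_+}{f_-}.$$
Under $\mathbb P_u$, let the sequences be independent, each having density $f_+$ on $A_u$ and $f_-$ off $A_u$ with respect to the null law. The log likelihood ratio is
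$$\mathcal L_u=h+\theta[N(A_u)-nx(q)].$$

Call a level $q\le1/2$ *regular* in either of two cases: $h=o(n)$ and $q\ge h/(2n)$; or $h\asymp n$ and $q=c_k$ with $\eta n\le k\le n/2$, for a fixed $\eta>0$. At regular levels, $f_+$ and $f_-$ are bounded away from $0$ and $\infty$. Consequently $K(x,q)\asymp q\theta^2$, that is, $nq\theta^2\asymp h$. If in addition $q\to0$ and $nq/h\to\infty$, then $\theta\to0$ and $nq\theta^2\sim2h$.

For $v=(J,q')$ and a set $U$ of points, define
$$W_n(v)=\theta\big[N(A_v)-nx(q')-N(A_u)+nx(q)\big],\qquad\Delta=\sup_{v\in U}W_n(v).$$
For the closed sets used below, the event $E_U$ of a crossing in $U$ equals $\{\mathcal L_u+\Delta\ge h\}$.

**Lemma A.3.** *Suppose that $h=o(n)$, that $u$ has regular level, and that $U\subset U(u,R/h)$ with $R$ fixed. Then $\mathbb E_ue^{2\Delta}\le C_R$ and $\mathbb P(E_U)\le C_Rp$.*

*Proof.* We first compute the mean of $W_n$. Implicit differentiation gives
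$$x'=(f_+-f_-)/\theta=\int_0^1f_+^tf_-^{1-t}\,dt.$$
Since $f_+'=(x'-f_+)/q$ and $f_-'=(f_--x')/(1-q)$ are $O(\theta/q)$, so is $x''$. Replacing $x(q')$ by its linearization therefore changes $W_n(v)$ by $O(nq\theta^2/h^2)=O(1/h)$. Using $q'-q=\mathbb P(A_v\setminus A_u)-\mathbb P(A_u\setminus A_v)$, we find
$$\mathbb E_uW_n(v)=-nf_-\big[(e^\theta-1-\theta)\mathbb P(A_v\setminus A_u)+(\theta e^\theta-e^\theta+1)\mathbb P(A_u\setminus A_v)\big]+O(1/h).\tag{6}$$
In particular, the mean is bounded above.

For $0<\delta\le1$, the set $U(u,R/h)$ is covered by $C\delta^{-5}$ neighborhoods $U(v,\delta R/h)$. By Lemma A.1, the class $\{1_{A_v}-1_{A_u}:v\in U\}$ is thus covered by $C\delta^{-5}$ brackets of squared $L_2(\mathbb P_u)$ size at most $C_R\delta q/h$. Its envelope has squared norm at most $C_Rq/h$. By (a),
$$\mathbb E_u\sup_U|W_n-\mathbb E_uW_n|\le C_R\theta(nq/h)^{1/2}\le C_R.$$
Apply (b) to the centered functions divided by two, with $t=4\theta$. Since $\theta$ and $nq\theta^2/h$ are bounded, this gives $\mathbb E_ue^{2\Delta}\le C_R$.

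For the second assertion, use Lemma A.2 with $D$ as in Lemma A.1, $A=A_u\setminus D$ and $Y=\mathcal L_u+\Delta$. Here $\mathbb Ee^Y=\mathbb E_ue^\Delta$. $\square$

**Lemma A.4.** *Consider the intervals $I\in\mathcal I$ with $|I|\ge\ell_0\ge1$, and put $m(\tau)=T\min(L,\tau,\tau^2/\ell_0)$.*

*(i) For $k\ge1$ and $q\le1/2$, the probability that $N(A_{(I,q)})\ge k$ for some such $I$ is at most $Cm(k^2\bar z^2)\,\mathbb P\{\mathrm{Bin}(n,q)\ge k\}$.*

*(ii) If $h=o(n)$ and $q$ is regular, the probability of a crossing on some such $I$ at a level in $[q,qe^{1/h}]$ is at most $Cm(h^2\bar z^2)\,p$.*

*Proof.* For (i), use neighborhoods with $\varepsilon=1/(10k)$. By Lemma A.1, the union of the events $A_v$ over one of them has probability at most $q(1+C/k)$. By thinning,
$$\mathbb P\{\mathrm{Bin}(n,\beta q)\ge k\}\le\beta^k\,\mathbb P\{\mathrm{Bin}(n,q)\ge k\}\qquad(1\le\beta\le1/q).$$
So each neighborhood contributes at most $C\,\mathbb P\{\mathrm{Bin}(n,q)\ge k\}$. For (ii), use $\varepsilon=1/h$. Each neighborhood then contributes at most $Cp$, by Lemma A.3.

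With $\tau=k^2\bar z^2$ or $\tau=h^2\bar z^2$, respectively, the intervals with lengths in $[\ell,2\ell)$ are covered by $CT\min(\ell,\tau^2/\ell)$ neighborhoods. Sum over $\ell=2^j\ell_0\le L$. $\square$

### A.2. Reduction to a lattice of events

Fix $0<\eta\le1/4$ and put $\Lambda=\log(n/b^2)$. A *site* is a triple $w=(s,t,r)$, where $I=(s,t]\in\mathcal I$ has length at most $L_*/\eta$. For each theorem we now specify the range of $r$, an event $E_w$, a weight $p_w$, a parameter $a_w$ and a number $H$.

*Theorem 2.1.* The integer $r$ satisfies $\eta\Lambda\le-r/h\le(1-\eta)\Lambda$. The event $E_w$ is a crossing on $I$ at a level in $[e^{r/h},e^{(r+1)/h}]$. Put $p_w=p$, $a_w=2h|r|/|I|$ and $H=h\Lambda$. At these levels $q\to0$, $nq/h\to\infty$ and $a_w\sim h^2z(q)^2/|I|$, uniformly.

*Theorem 2.2.* Here $r=k\in[\eta n,n/2]$, and $E_w$ is a crossing at $(I,c_k)$. Let $p_w$ be the binomial probability in (3). Put $a_w=g_k^2/|I|$ and $H=n$. There is a second parameter $\theta_k$, which stays in a compact subset of $(0,\infty)$.

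*Theorem 2.3.* The coordinate $r$ is omitted. Let $q_k$ be the level at which the $k$th term of HC equals $b$, so that $nq_{k_0}\sim k_0^2/b^2$. The event $E_w$ is $\{p_{(k_0)}(I)\le q_{k_0}\}$. For this theorem redefine $p=p_w=(k_0/b)^{2k_0}/k_0!$. Put $a_w=2L_*/|I|$ and $H=1$.

In each case $p_w\asymp p$, $\mathbb P(E_w)\le Cp$ and $a_w\asymp L_*/|I|$, with constants depending on $\eta$. Define
$$\lambda_0=T\min(L,L_*)Hp.$$

**Lemma A.5.** *With $C$ independent of $\eta$,*
$$0\le P-\mathbb P\Big(\bigcup_wE_w\Big)\le[C\eta^{1/2}+o(1)]\lambda_0.$$

*Proof.* Consider BJ and a rank $k\le Ch$. From $k\log[k/(enc_k)]\le h\le k\theta_k$ we get $\theta_k\ge c$ and
$$k^2\bar z(c_k)^2\le C[k^2\log(en/k)+hk]\le CL_*.$$
Ratios of successive binomial probabilities beyond $k$ are at most $e^{-\theta_k}$. With Stirling's formula this gives
$$\mathbb P\{\mathrm{Bin}(n,c_k)\ge k\}\le C\,\mathbb P\{\mathrm{Bin}(n,c_k)=k\}\le Ck^{-1/2}e^{-h}.\tag{7}$$
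In Theorem 2.2 this covers all ranks. By Lemma A.4(i), the ranks below $\eta n$ contribute at most $C\eta^{1/2}\lambda_0$. Lengths above $L_*/\eta$, if there are any, contribute at most $C\eta\lambda_0$.

In Theorem 2.1, the ranks with $c_k\le h/n$ satisfy $k\le Ch$. By (7) they contribute $O(\lambda_0/\Lambda)=o(\lambda_0)$. The other levels are covered by $O(h\Lambda)$ ranges $[q,qe^{1/h}]$, each with $h^2\bar z^2\le CL_*$. At most $[2\eta+o(1)]h\Lambda$ of these ranges were omitted in defining the sites. Lemma A.4(ii) bounds both their contribution and that of the long intervals. The same estimates show that, for both theorems,
$$P_{\rm BJ}\le C\lambda_0\le Te^{-h+o(h)}.\tag{8}$$

For HC we have $(k-nq_k)^2=b^2nq_k(1-q_k)$, so $nq_k\le2k^2/b^2$. Also $\bar z(q_k)^2\le CL_*$. By Lemma A.4(i), the ranks $k_0<k\le b^2/20$ contribute at most
$$CT\min(L,L_*)\sum_kk^2(2ek/b^2)^k=O(\lambda_0/b^2).$$
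Larger ranks exist only if $b^2<10n$. For them $nK(k/n,q_k)\ge(k-nq_k)^2/(2k)\ge b^2/160$, as one sees by distinguishing $nq_k\le k/2$ from $nq_k>k/2$. Apply (8), along subsequences if necessary, with $b^2/160$ in place of $h$. These ranks then contribute at most $Te^{-cb^2}=o(\lambda_0)$. $\square$

### A.3. Pairs of sites

For sites $w,w'$ whose intervals $I,J$ intersect, put
$$d=|r-r'|+\big[L_*|I\triangle J|/\max(|I|,|J|)\big]^{1/2}.$$
The correlation $\rho$ of $Z(I)$ and $Z(J)$ satisfies
$$1-\rho^2\ge|I\triangle J|/[2\max(|I|,|J|)].\tag{9}$$

**Lemma A.6.** *For such sites, $\mathbb P(E_w\cap E_{w'})\le Cp(e^{-cd}+\delta_n)$, where $\delta_nL_*^2H\to0$. The constants depend on $\eta$.*

*Proof.* For BJ, let $u=(I,q)$ and $u'=(J,q')$ be the lowest points of the two sites, labeled so that $q\le q'$. Write $E_w=\{\mathcal L_u+\Delta\ge h\}$ and $E_{w'}=\{\mathcal L_{u'}+\Delta'\ge h\}$. In Theorem 2.2, $\Delta=\Delta'=0$. On the intersection,
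$$Y=(\mathcal L_u+\Delta+\mathcal L_{u'}+\Delta')/2\ge h.$$
By Hölder's inequality,
$$\mathbb Ee^Y\le\big(\mathbb Ee^{(\mathcal L_u+\mathcal L_{u'})/2}\big)^{1/2}\big(\mathbb E_ue^{2\Delta}\big)^{1/4}\big(\mathbb E_{u'}e^{2\Delta'}\big)^{1/4}.$$
The last two factors are bounded, by Lemma A.3.

Let $f_u,f_{u'}$ be the two densities for one sequence. Then
$$\mathbb Ee^{(\mathcal L_u+\mathcal L_{u'})/2}\le\exp\{-\tfrac n2\mathbb E(f_u^{1/2}-f_{u'}^{1/2})^2\}.$$
If $\varrho$ denotes the correlation of $1_{A_u}$ and $1_{A_{u'}}$, regression gives
$$n\mathbb E(f_u^{1/2}-f_{u'}^{1/2})^2\ge n\,\mathrm{Var}(f_u^{1/2})(1-\varrho^2)\ge ch(1-\varrho^2).$$
Since $0\le\varrho\le\mathbb P(A_u\cap A_{u'})/(qq')^{1/2}$, we have $1-\varrho^2\ge\mathbb P(A_u^c\mid A_{u'})$.

This conditional probability is at least $1-q/q'$. It is also at least $c\min\{1,\bar z(q')(1-\rho^2)^{1/2}\}$. To see this, write $Z(I)=\rho Z(J)+(1-\rho^2)^{1/2}\xi$, and require that $\xi<-1$ and $0<Z(J)-z(q')\le(1-\rho^2)^{1/2}$. At sites, $h^2\bar z^2\asymp L_*$ and $h|\log(q'/q)|\asymp|r-r'|$. Hence, by (9),
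$$\mathbb Ee^Y\le Ce^{-c\min(d,h)}.$$

If $d>h^{1/2}$, use Markov's inequality, and absorb the factor $h^{1/2}$ by decreasing $c$. If $d\le h^{1/2}$, let $D$ be the union of $A_v\triangle A_u$ over the points $v$ of both sites. Lemma A.1 gives $\mathbb P(D)\le Cqh^{-1/2}$. So Lemma A.2 applies with $A=A_u\setminus D$ and the average of the two values of $\theta$. In both cases we obtain the assertion with $\delta_n=e^{-ch}$. This suffices, because $L_*^2H=e^{o(h)}$.

For HC put $q=q_{k_0}$ and $z=z(q)$. By considering $Z(I)+Z(J)$,
$$\mathbb P(A_{u'}\mid A_u)\le\bar\Phi\big(z[2/(1+\rho)]^{1/2}\big)/\bar\Phi(z)\le e^{-z^2(1-\rho^2)/8}.$$
Take a union bound over two sets of $k_0$ sequences having $j$ members in common. Since $nq\to0$,
$$\mathbb P(E_w\cap E_{w'})\le\sum_{j=0}^{k_0}[nq\,\mathbb P(A_{u'}\mid A_u)]^j(nq)^{2(k_0-j)}\le Cp(e^{-cd}+p).$$
The hypothesis $b^{k_0}/\log n\to\infty$ gives $pL_*^2\to0$. $\square$

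Fix an integer $R\ge1$. The *window* of $w$ consists of the sites whose coordinates differ from those of $w$ by at most $R$ and whose intervals meet that of $w$. For intersecting intervals,
$$d\ge|r-r'|+[\eta(|s-s'|+|t-t'|)]^{1/2}.$$
Summing Lemma A.6 over the intersecting sites outside the window therefore gives
$$\sum_{w'}\mathbb P(E_w\cap E_{w'})\le[\epsilon_R+o(1)]\,p,\tag{10}$$
where $\epsilon_R\to0$ as $R\to\infty$, for fixed $\eta$.

### A.4. Local limits

Let $F_w$ be the event that $E_w$ occurs and no $E_{w'}$ occurs with $w'>w$ in the window of $w$. Then $\bigcup F_w=\bigcup E_w$.

Let $\gamma$ stand for $\nu$, $\mu$ or $\chi$, according to the theorem, with $\theta$ suppressed in the notation. Let $\gamma_R$ be the same expression with the integer indices restricted to $[-R,R]$, so that $\gamma_R\downarrow\gamma$. Define $\gamma_R(\infty)$ and $\gamma(\infty)$ by retaining only the indices with $s=t=0$.

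Call a site *interior* if every displacement by at most $R$ in each coordinate is again a site.

**Lemma A.7.** *Along any sequence of interior sites whose parameters converge, with $a_w\to a\in(0,\infty]$, we have $\mathbb P(F_w)/p_w\to\gamma_R(a)$. If $a=\infty$, the sites need be interior only in the coordinate $r$.*

*Proof.* If $a=\infty$, Lemma A.6 shows that the other intervals of the window can be ignored. The arguments below then apply with $s=t=0$, whatever the length of $I$.

Suppose that $a<\infty$, so that $\ell=|I|\to\infty$. Index the intervals $J$ of the window by the displacements $(s,t)$ of their endpoints. In the decomposition $Z(J)=\rho_JZ(I)+\zeta(J)$, calculation of covariances gives
$$\ell(1-\rho_J)\to(|s|+|t|)/2,\qquad\ell^{1/2}\zeta(J)\Rightarrow S(s,t).\tag{11}$$

*Theorem 2.1.* Let $u=(I,q)$ be the lowest point of $w$ and put $z=z(q)$. Give the point $(J,qe^{y/h})$ the coordinates $(s,t,y)$. Since $z\to\infty$,
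$$z(qe^{y/h})=z-[y+o(1)]/(hz).$$
Also $z(1-\rho_J)=o(1/(hz))$ and $hz\ell^{-1/2}\to a^{1/2}$. Condition on $\zeta$ and integrate over $Z(I)$, using the domination from Lemma A.1. As $\varphi(z)\sim zq$ and $nq\theta^2\sim2h$, we obtain
$$n\theta^2\,\mathbb P(A_v\triangle A_{v'})\to2\,\mathbb E\big|y-y'+a^{1/2}[S(s,t)-S(s',t')]\big|=\sigma^2(v-v').$$

Now $\theta\to0$ and $f_\pm\to1$. By (6), $\mathbb E_uW_n(v)\to-\sigma^2(v)/2$, uniformly on the window. By Lindeberg's theorem, the finite-dimensional distributions of $W_n-\mathbb E_uW_n$ under $\mathbb P_u$ converge to those of $G$.

For each of the finitely many $J$, this centered process is, as a function of $y$, a normalized local empirical process. Its expected count is of order $\theta^{-2}\to\infty$ and its intensity is asymptotically constant, so it is tight. Thus, if $U$ is the set of points belonging to any fixed collection of sites in the window, then $\Delta\Rightarrow\sup_UW$. By Lemma A.3, $e^\Delta$ is uniformly integrable.

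Use (5) with $Y=\mathcal L_u+\Delta$, and with $A$ and $D$ as in Lemma A.3. It reads
$$\mathbb P(E_U)=e^{-h}\,\mathbb E_u[e^\Delta\Psi].$$
The variable $\theta[\mathbb E_u(N(A_u)\mid\mathcal G)-nx(q)]$ is centered, with variance at most $n\theta^2\mathbb P_u(D)=O(1)$. So, given $\mathcal G$, the variable $Y-h$ is a shifted and scaled binomial with mean $O_P(1)$, span $\theta\to0$ and variance $[2+o_P(1)]h$. The local central limit theorem gives $(4\pi h)^{1/2}\Psi\to1$ in probability.

This quantity is bounded when $N(D)\le n/2$, and the complementary event contributes at most $e^{-3h}$ to $\mathbb P(E_U)$. Therefore
$$\mathbb P(E_U)/p\to\mathbb E\sup_Ue^W.$$
Apply this to the later sites of the window, first with $w$ and then without it, and subtract. The difference of the limits is $\nu_R(a)$.

*Theorem 2.2.* On $F_w$ there is no crossing on $I$ at rank $k+1$. Hence $N(A_u)=k$ for $u=(I,c_k)$. This event has probability $p_w$. Given it, and after relabeling, the sequences are independent, with $k$ conditioned on $A_u$ and $n-k$ on its complement.

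Assign to sequence $i$ the position $nx'(c_k)[p_i(I)-c_k]$. Near zero, the positions have limiting intensities
$$f_+/x'=\theta e^\theta/(e^\theta-1)\ \text{ on the left},\qquad f_-/x'=\theta/(e^\theta-1)\ \text{ on the right}.$$
The level $c_{k+j}$ has position $j+o(1)$. Since $nx'(c_k)\varphi(z(c_k))=g_k$, (11) shows that passing from $I$ to $J$ displaces the positions, in the limit, by independent copies of $a^{1/2}S(s,t)$.

For each sequence consider the vector $(1_{A_v}-1_{A_u})$, indexed by the points $v$ of the window. It is nonzero with probability $O(1/n)$, by Lemma A.1. By dominated convergence, the expected number of sequences having any given nonzero value tends to the corresponding expectation for the process $\{y_i\}$. The Poisson limit theorem gives $N(A_v)-k\Rightarrow Q(s,t,j)$, jointly over the window. Thus $\mathbb P(F_w)/p_w\to\mu_R(\theta,a)$.

*Theorem 2.3.* Put $z=z(q_{k_0})$, so that $z^2\sim2L_*$. With probability $[1+o(1)]p$, exactly $k_0$ of the $Z_i(I)$ exceed $z$. The probability that more do is $o(p)$. For those $k_0$ sequences, (11) gives
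$$z[Z_i(J)-z]\Rightarrow\varepsilon_i+a^{1/2}S_i(s,t)-a(|s|+|t|)/2.$$
The conditional probability that another sequence exceeds $z$ somewhere in the window is $O(nq_{k_0})\to0$. This gives the limit $\chi_R(a)$. $\square$

**Lemma A.8.** *The following hold, locally uniformly in $\theta$.*

*(i) The functions $\gamma_R$ and $\gamma$ are continuous for $a\in(0,\infty]$, and $\gamma_R\to\gamma$ uniformly for $a$ bounded below.*

*(ii) $\nu(\infty)=\chi(\infty)=1$ and $\mu(\theta,\infty)=1-\theta/(e^\theta-1)$. For finite $a$, $\gamma(a)<\gamma(\infty)$.*

*(iii) $\nu(a)$ and $\chi(a)$ are at most $Ca^2$. Also $\mu(\theta,a)\le C\theta^4a^2$, with one constant for all $\theta\ge\theta_0>0$.*

*Proof.* Every parameter value is a limit along interior sites, for a suitable choice of $T$, $L$ and $\eta$. In Theorem 2.2, one obtains a given $\theta$ by taking $k\sim n/4$ and adjusting $b^2/n$. We may therefore pass to the limit in the preceding estimates.

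(i) The limit in Lemma A.7 is the same along all sequences with the same limiting parameters. A diagonal argument shows that $\gamma_R$ is continuous. By (10), $0\le\gamma_R-\gamma_{R'}\le C\epsilon_R$ for $R'>R$, which proves the rest.

(ii) The value of $\chi(\infty)$ is immediate, and that of $\mu(\theta,\infty)$ is the ballot theorem. On the line $s=t=0$ we have $W(y)=2^{1/2}B(y)-|y|$, with $B$ a Brownian motion. Let $\mathcal H(R)=\mathbb E\max_{[0,R]}e^W$. By independence of increments, $\nu_R(\infty)=\mathcal H(R+1)-\mathcal H(R)$. The classical relation $\mathcal H(R)/R\to1$ gives $\nu(\infty)=1$.

For $\mu$ and $\chi$, strict inequality holds because, given the initial configuration, a constraint at $(s,t)=(0,1)$ fails with positive probability. For $\nu$, it is enough that $G(0,1,0)$ have positive conditional variance given the line $s=t=0$. By (1), the derivative in $y$ of $\mathrm{Cov}(G(0,1,0),G(0,0,y))$ is $2\,\mathrm{sgn}(y)\bar\Phi(|y|/a^{1/2})$. The variance explained by the line is therefore $2\int\bar\Phi(|y|/a^{1/2})^2dy$. This is less than the total variance, $2\int\bar\Phi(|y|/a^{1/2})\,dy$.

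(iii) Fix $r$, and consider the sites whose intervals lie in one of the neighborhoods used in Lemma A.4. There are at least $c(|I|/\tau)^2$ of them. The union of their events $E_w$ has probability at most $Cp_w$. For large $R$ their events $F_w$ are disjoint. Hence $\gamma\le C\limsup(\tau/|I|)^2$. Finally, $\tau/|I|\asymp a_w$ in Theorems 2.1 and 2.3, while $\tau/|I|\asymp\theta^2a_w$ in Theorem 2.2, uniformly for $\theta\ge\theta_0$. $\square$

### A.5. Completion of the proofs

*Proof of Theorems 2.1–2.3.* By Lemma A.8(iii), every factor $\gamma$ in (2)–(4) is at most $C\min\{1,(L_*/\ell)^2\}$. By parts (i) and (ii), these factors are bounded below on a fixed fraction of the levels when $\ell\le cL_*$. Hence $\lambda\asymp\lambda_0$. The same upper bound, together with (7), or a Riemann sum in the case of (2), gives
$$\Big|\lambda-\sum_wp_w\gamma(a_w)\Big|\le[C\eta^{1/2}+o(1)]\lambda_0.\tag{12}$$

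Next we claim that
$$\tilde\lambda:=\sum_w\mathbb P(F_w)=\sum_wp_w\gamma_R(a_w)+o(\lambda_0).\tag{13}$$
By compactness, the convergence in Lemma A.7 is uniform, so only the sites that are not interior need attention. Those with $r$ near an end of its range form a vanishing fraction of all sites. There are $O(RT)$ intervals that are not interior, and these form a vanishing fraction if $L\to\infty$. If $L$ is bounded, then $a_w\to\infty$ at every site, and the last sentence of Lemma A.7 applies. Passing to subsequences proves (13).

Apply (c), taking for $B_w$ the sites whose intervals lie within distance $2R$ of that of $w$. There are $O(L_*^2H)$ of them, and $pL_*^2H\to0$. Thus the products $\mathbb P(F_w)\mathbb P(F_{w'})$ sum to $o(\lambda_0)$. The joint probabilities are of three kinds:

- If the intervals are disjoint, $E_w$ and $E_{w'}$ are independent, and the sum is again $o(\lambda_0)$.
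- If $w'\ne w$ is in the window of $w$, then $F_w\cap F_{w'}$ is empty.
- The remaining pairs contribute at most $[C_\eta\epsilon_R+o(1)]\lambda_0$, by (10).

Combining this with (12), (13) and Lemma A.8(i), we get, for small $\eta$,
$$\limsup_{R\to\infty}\ \limsup_{n\to\infty}\ \Big|\frac{\mathbb P(\bigcup E_w)}{1-e^{-\lambda}}-1\Big|\le C\eta^{1/2}.$$
Along a subsequence on which $\lambda$ is bounded, $1-e^{-\lambda}\asymp\lambda_0$. Lemma A.5 then completes the proof on letting $\eta\to0$. Along a subsequence on which $\lambda\to\infty$, it suffices to use $\mathbb P(\bigcup E_w)\le P\le1$. $\square$

*Proof of Corollary 3.1.* By passing to subsequences we may assume that one of the theorems applies. Its case $T=L=1$ shows that $\alpha\asymp Hp\to0$. It also shows that $|\mathcal I|\alpha$ is asymptotic to the expression obtained from $\lambda$ by replacing each $\gamma(a)$ by $\gamma(\infty)$. Since $P$ is bounded away from one,
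$$m_{\rm eff}\sim\lambda/\alpha\asymp T\min(L,L_*).$$

If $L=o(L_*)$, then $a_w\to\infty$ uniformly for each $\eta$, so $\lambda\sim|\mathcal I|\alpha$. If $L\ge cL_*$ along a subsequence, the lengths in $[L/4,L/2]$ make up a fixed fraction of $\mathcal I$. Their parameters $a$ are bounded on the levels given by $\eta=1/4$. By Lemma A.8, $\gamma(a)/\gamma(\infty)$ is bounded away from one there. Hence $\lambda/(|\mathcal I|\alpha)$ is bounded away from one along that subsequence. $\square$

*Proof of Corollary 4.1.* Let $h$ be the stated centering plus $x$. Then $h\sim\log T$, $\Lambda\sim\log(n/\log T)$ and $L_*=T^{o(1)}$. Theorem 2.1 applies. By dominated convergence, using $\nu(a)\le\min(1,Ca^2)$,
$$\lambda\sim Thp\int_0^\Lambda2h^2v\,\Gamma\,dv=\frac{\Gamma}{2\pi^{1/2}}\,Th^{5/2}\Lambda^2e^{-h}\to e^{-x}.$$
By the estimates in Lemma A.5, the probability that an interval with length outside $[\eta L_*,L_*/\eta]$ crosses this threshold is at most $C\eta e^{-x}+o(1)$. Let $\eta\to0$ and then $x\to-\infty$. $\square$

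**Remark.** The modified Berk–Jones statistic of Li and Siegmund replaces $K(x,q)$ by $x\log(x/q)-x+q$. This lowers it by an amount between $0$ and $(x-q)^2/(1-q)$. If $\log b=o(\log n)$, Theorem 2.1 holds for the modified statistic with the same $\lambda$. The upper bound is immediate. For the lower bound, $n(x-q)^2=O(hq)\to0$ uniformly at the levels of the sites. So a crossing there, with $h$ increased by a suitable $o(1)$, implies that the modified statistic reaches $b$. Such an increase changes $\lambda$ by a factor $1+o(1)$.
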